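# SUBGRADIENTS OF MARGINAL FUNCTIONS AND THE TOPOLOGY OF SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p(u)=\inf_xP(x,u)$, where $P$ is lower semicontinuous on $\mathbb R^n\times\mathbb R^m$ and satisfies an inf-compactness condition. Rockafellar showed that every limiting subgradient of $p$ is a multiplier at some optimal solution. We extend this to subgradients that are upper along at most $j$ dimensions and lower along the others. Under a pointedness condition on singular multipliers, vacuous for $j=0$, each is a combination of $j+1$ multipliers. If the nearby level sets (or, for continuous $p$, the nearby solution sets) have no reduced Čech cohomology below degree $k$, these multipliers can be taken from $\lceil (j+1)/(k+1)\rceil$ solutions. Both numbers are sharp. In particular, acyclicity removes the convex hull over solutions from the estimate of upper subgradients. When multipliers are unique and singular multipliers vanish, it also removes it from the formula for Clarke's subgradient set.

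## 1. INTRODUCTION

In 1985, Rockafellar [17] based a large part of subgradient calculus on one theorem about the optimal value and the optimal solutions

$$p(u)=\inf_xP(x,u),\qquad X(u)=\operatorname{argmin}_xP(x,u)\tag{1.1}$$

of a lower semicontinuous function $P:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$. Suppose $p(\bar u)$ is finite and, for some $\eta>0$ and $\bar\alpha>p(\bar u)$,

$$\{x\mid P(x,u)\le\bar\alpha\text{ for some }u\text{ with }|u-\bar u|\le\eta\}\ \text{ is bounded.}\tag{1.2}$$

Then every limiting subgradient of $p$ at $\bar u$ is a multiplier at some solution $x\in X(\bar u)$ [17, theorem 3.1]. Later work has weakened (1.2), passed to Banach spaces, and added directional refinements [16, 2, 15].

Other generalized gradients of $p$ are reached in [17] by taking the convex hull over all solutions. The hull is present in the earlier formula of Gauvin and Dubeau [9], and it remains in recent work such as [5]. It matters in bilevel and max-min problems, which require subgradients of $-p$. The standard optimality conditions there involve up to $m+1$ auxiliary solutions [23, 7].

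One solution is known to suffice when $X$ is inner semicontinuous or $P$ is jointly convex [7]. Convexity in $x$ can also be exploited through duality. This is done by Bernhard and Rapaport [4], in Rockafellar's dualization theorem [18], and by Guo, Ye and Zhang [11]. The last paper is the closest to ours in purpose: it uses Wolfe duality for smooth programs to replace the hull by a union.

We show that the number of solutions needed is controlled by topology, without convexity or smoothness. Theorem 3.1 has two indices. The index $j$ counts the directions in which the subgradient is an upper one, and $k$ measures the connectivity of the solution sets. Under a qualification on singular multipliers, one needs $j+1$ multipliers from

$$r=\left\lceil\frac{j+1}{k+1}\right\rceil\tag{1.3}$$

solutions. The case $j=k=0$ gives back the estimates of [17, theorem 3.1]. The case $k=0$ requires no topological hypothesis.

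For example, suppose (1.2) holds and all singular multipliers vanish. The bounds for limiting subgradients of $-p$ are then as follows.

| $X(u)$, for all $u$ near $\bar u$ | solutions needed |
|---|---|
| arbitrary | $m+1$ (known) |
| connected | $\lceil (m+1)/2\rceil$ |
| acyclic, e.g. contractible | $1$ |

If each solution also has a unique multiplier, we obtain an exact formula for Clarke's set (Section 4). Multiplier rules are given in Section 5. Section 6 shows that (1.3) is sharp for all $j$ and $k$, and that the estimate does not extend to all Clarke subgradients in general.

Several ideas in the proofs are borrowed. Fixed points of acyclic multifunctions go back to Eilenberg and Montgomery [8], and fiberwise joins to Schwarz [20]. Ekeland's principle is applied to a space of mappings, as in the proof of the mountain pass theorem in [1]. Definition (1.4) below is a first-order form of local linking [14].

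There are also related results outside optimization. Acyclicity conditions implying convexity of a set are classical [13], and topological bounds for Carathéodory numbers appear in [3]. The relation between index and number of active gradients is familiar for minima of smooth functions [10]. Sheaf theory has related graded notions and direct image estimates [12, 22].

We now fix notation, following [17]. The closed unit ball is $B$, and $\delta_D$ is the indicator of $D$. Let $f$ be finite at $u$. A vector $y$ is a *proximal subgradient* there if, for some $c$ and all small $h$,
$$f(u+h)\ge f(u)+y\cdot h-c|h|^2.$$
Consider proximal subgradients $y^\nu$ at points $u^\nu\to u$ with $f(u^\nu)\to f(u)$. The limits of such $y^\nu$ form $\hat\partial f(u)$. The limits of $t_\nu y^\nu$ with $0\le t_\nu\to0$ form $\hat\partial^\infty f(u)$.

Suppose $\operatorname{epi}f$ is locally closed at $(u,f(u))$. Then Clarke's set is
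$$\partial f(u)=\operatorname{cl\,co}[\hat\partial f(u)+\hat\partial^\infty f(u)].$$
If also $\hat\partial^\infty f(u)=\{0\}$, then $f$ is Lipschitz near $u$, and $\partial f(u)=\operatorname{co}\hat\partial f(u)\neq\emptyset$ [17, Sections 1 and 2]. A cone is *pointed* if a finite sum of its elements vanishes only when every term does.

We call $y$ a *saddle subgradient of index $j$* of $f$ at $u$ if there is a decomposition $\mathbb R^m=V\oplus W$ with $\dim V\le j$ and

$$\begin{aligned}f(u+v)&\le f(u)+y\cdot v+o(|v|)&&(v\in V),\\ f(u+w)&\ge f(u)+y\cdot w+o(|w|)&&(w\in W).\end{aligned}\tag{1.4}$$

When $V=\mathbb R^m$ we call $y$ an *upper subgradient*. Using saddle subgradients in the two limit constructions gives sets $\hat\partial_jf(u)$ and $\hat\partial_j^\infty f(u)$, which increase with $j$. By definition,

$$\hat\partial f(u)\subset\hat\partial_0f(u),\qquad \hat\partial^\infty f(u)\subset\hat\partial^\infty_0f(u),\qquad \hat\partial f(u)\cup-\hat\partial(-f)(u)\subset\hat\partial_mf(u).\tag{1.5}$$

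For continuous $f$, the union in (1.5) is the symmetric subdifferential of [16]. As an illustration, if $f(u)=\min_{y\in\Delta}y\cdot u$ for a polytope $\Delta$, then $\hat\partial_jf(0)$ is the $j$-skeleton of $\Delta=\partial f(0)$.

## 2. TECHNICAL PRELIMINARIES

Throughout, $\tilde H^i$ is reduced Čech cohomology over a fixed field. A compact set is *acyclic below $k$* if it is nonempty and $\tilde H^i$ vanishes on it for $0\le i<k$. For $k=0$ this means nonempty, and for $k=1$ connected. Contractible compact sets, and decreasing intersections of them, have the property for every $k$.

We use three standard facts.

**(A) Vietoris–Begle theorem** [21, theorem 6.9.15]. A continuous surjection between compact metric spaces whose fibers are acyclic below $d$ induces isomorphisms of $\tilde H^i$ for $i<d$.

**(B) Joins.** For nonempty compact sets $A,A'$ in Euclidean spaces,
$$\tilde H^{i+1}(A*A')\cong\bigoplus_{a+b=i}\tilde H^a(A)\otimes\tilde H^b(A').$$
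This is the Künneth formula for polyhedra, extended by continuity of Čech cohomology. Hence the $r$-fold join of a set acyclic below $k$ is acyclic below $r(k+1)-1$.

**(C) Ekeland's principle** [1]. Let $J$ be continuous and bounded below on a complete metric space. Given $h_0$ and $\varepsilon>0$, there is $h$ such that $J(h)+\varepsilon\operatorname{dist}(h,h_0)\le J(h_0)$ and $J(h')\ge J(h)-\varepsilon\operatorname{dist}(h',h)$ for all $h'$.

**PROPOSITION 2.1.** Let $V$ be a Euclidean space of dimension $d$, and let $D\subset V$ be a convex polytope with $0$ in its interior. Let $S\subset D\times\mathbb R^n$ be compact, with all sections $S(v)$, $v\in D$, acyclic below $k$. Suppose $r(k+1)\ge d+1$ and $\delta>0$.

Then there are a compact polyhedron $K$ of dimension at most $d$ and continuous mappings $v:K\to D$ and $s_1,\dots,s_r:K\to\mathbb R^n$ such that:

(a) for each $\xi\in K$, some point $(v(\xi),s_l(\xi))$ is within $\delta$ of $S$;

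(b) every continuous $g:K\to D$ agrees with $v$ at some point.

*Proof.* For $d=0$ take $K$ to be a point and $s_l\in S(0)$. Let $d\ge1$. Write the points of $Z=D\times(\mathbb R\times\mathbb R^n)^r$ as $\xi=(v,(\lambda_l,b_l)_{l\le r})$, and regard $v$ as a function on $Z$. Put

$$\Gamma=\Big\{(v,(\lambda_l,\lambda_lx_l)_{l\le r})\ \Big|\ v\in D,\ x_l\in S(v),\ \lambda_l\ge0,\ \sum\lambda_l=1\Big\},\qquad \Gamma'=\Gamma\cap v^{-1}(\operatorname{bd}D).$$

These sets are compact. The fiber of $\Gamma$ over $v$ is the $r$-fold join of $S(v)$, which by (B) is acyclic below $d$. Let $\omega$ be a nonzero element of $\tilde H^{d-1}(V\setminus\{0\})$. Its restriction to $\operatorname{bd}D$ is nonzero. Applying (A) to $\Gamma\to D$ and $\Gamma'\to\operatorname{bd}D$, we get

$$\tilde H^{d-1}(\Gamma)=0,\qquad v^*\omega\ne0\ \text{ in }\tilde H^{d-1}(\Gamma').\tag{2.1}$$

Define $s_l(\xi)=b_l/\max\{\lambda_l,1/r\}$ on $Z$. At each point of $\Gamma$ some $\lambda_l$ is at least $1/r$, and then $(v,s_l)\in S$. Hence (a) holds on a neighborhood of $\Gamma$ in $Z$.

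Choose a compact polyhedron $N\supset\Gamma$ in this neighborhood. Triangulate it so that $N'=N\cap v^{-1}(\operatorname{bd}D)$ is a subcomplex. Let $K$ and $K'$ be the $d$-skeletons of $N$ and $N'$. Then (a) holds on $K$.

Suppose a continuous $g:K\to D$ nowhere agrees with $v$. On $K'$ the mappings $v-\tau g$, $0\le\tau\le1$, avoid $0$, because $\tau g$ has values in the interior of $D$ for $\tau<1$. So the class $v^*\omega$ on $K'$ is the restriction of the class $(v-g)^*\omega$ on $K$.

Passing to $d$-skeletons does not change $\tilde H^{d-1}$. Therefore $v^*\omega$ on $N'$ extends to $N$. Restricting, we find that $v^*\omega$ on $\Gamma'$ extends to $\Gamma$. This contradicts (2.1). ∎

We next formulate the hypothesis on $P$. Let $p(\bar u)$ be finite. A *carrier of order $k$ at $\bar u$* is a compact set $G\subset\operatorname{epi}P$ whose sections

$$G(u,\alpha)=\{x\mid(x,u,\alpha)\in G\}$$

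are acyclic below $k$ for all $(u,\alpha)\in\operatorname{epi}p$ in some neighborhood of $(\bar u,p(\bar u))$.

In this situation $G(\bar u,p(\bar u))\subset X(\bar u)$. Also, $\operatorname{epi}p$ agrees locally with the projection of $G$, so it is locally closed. Corollary 3.1.1 will show that (1.2) always supplies a carrier of order $0$.

The following approximate estimate needs no qualification condition.

**PROPOSITION 2.2.** Let $P$ be lower semicontinuous, let $G$ be a carrier of order $k$ at $\bar u$, and let $r$ be given by (1.3). Let $\bar y$ be a saddle subgradient of index $j$ of $p$ at $\bar u$, and let $\varepsilon>0$.

Then there are $\bar x_1,\dots,\bar x_r\in G(\bar u,p(\bar u))$ and proximal subgradients $(z_i,y_i)$ of $P$ at points $(x_i,w_i)$, $i=0,\dots,j$, such that each of the numbers

$$\min_l|x_i-\bar x_l|,\quad |w_i-\bar u|,\quad |P(x_i,w_i)-p(\bar u)|,\quad |z_i|,\quad \operatorname{dist}(\bar y,\operatorname{co}\{y_0,\dots,y_j\})$$

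is at most $\varepsilon$.

*Proof.* It is enough to bound these numbers by fixed multiples of $\varepsilon$, for $\varepsilon<1/5$. Replace $P$ by $P(x,\bar u+u)-p(\bar u)-\bar y\cdot u$, and transform $G$ accordingly. We may then assume $\bar u=0$, $p(0)=0$ and $\bar y=0$. Put $X_0=G(0,0)$.

*Step 1: choice of constants.* Since $P(\cdot,0)\ge0$, lower semicontinuity and compactness give $\rho\in(0,\varepsilon]$ such that

$$P\ge-\varepsilon^2\quad\text{on}\quad Q=\{(x,w)\mid\operatorname{dist}(x,X_0)\le1,\ |w|\le\rho\}.\tag{2.2}$$

Take $V,W$ from (1.4), and let $\pi$ be the projection onto $V$ along $W$. Fix a convex polytope $D_1\subset V$ containing $\pi B$. For $t\in(0,\varepsilon]$ put

$$D=tD_1,\qquad W_t=t(I-\pi)B,\qquad\beta=\varepsilon t/8.$$

By (1.4), we can take $t$ so small that

$$p\le\beta\text{ on }D,\qquad p\ge-\beta\text{ on }W_t,\qquad D+tB\subset\tfrac12\rho B.\tag{2.3}$$

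For small $t$ we also have, for every $v\in D$, that $S(v):=G(v,\beta)$ is acyclic below $k$ and lies in $X_0+\varepsilon B$. The first property holds because $(v,\beta)\in\operatorname{epi}p$ is near $(0,0)$, and the second because $G$ is compact. Fix such a $t$.

Choose $\kappa>8\varepsilon^2/\rho^2$ so large that

$$P(x,w)+\kappa|w-u|^2\ge-2\beta\quad\text{for all }(x,w)\in Q,\ u\in W_t.\tag{2.4}$$

If this were impossible, (2.2) and compactness would yield $(x,w)$ with $w\in W_t$ and $P(x,w)\le-2\beta$, contrary to (2.3).

Finally, choose $\delta\in(0,\varepsilon]$ with $(1+\kappa)\delta^2\le\beta$. Let $K,v,s_1,\dots,s_r$ be given by proposition 2.1.

*Step 2: a minimax problem.* Put $c(s)=\max\{\operatorname{dist}(s,X_0)-2\varepsilon,0\}$, and define

$$\varphi(\xi,u)=\min_{1\le l\le r}\ \min_{(x,w)\in Q}\Big[c(s_l(\xi))+P(x,w)+|x-s_l(\xi)|^2+\kappa|w-u|^2\Big].\tag{2.5}$$

The minima are attained, and $\varphi$ is finite and continuous on $K\times\mathbb R^m$. Let $\mathcal B$ be the closed ball of radius $t$ in $C(K,\mathbb R^m)$, with the supremum norm. On $\mathcal B$ define the continuous function

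$$J(h)=\max_{\xi\in K}\varphi(\xi,v(\xi)+h(\xi)).$$

We claim that

$$J(0)\le2\beta,\qquad J\ge-2\beta\ \text{ on }\mathcal B.\tag{2.6}$$

Given $\xi$, property (a) provides $l$, $w\in D$ and $x\in S(w)$ with $|w-v(\xi)|\le\delta$ and $|x-s_l(\xi)|\le\delta$. Then $(x,w)\in Q$, $P(x,w)\le\beta$ and $c(s_l(\xi))=0$. This gives the first inequality.

For $h\in\mathcal B$, the mapping $-\pi h$ sends $K$ into $D$. By (b) there is $\xi$ with $v(\xi)=-\pi h(\xi)$. Then $v(\xi)+h(\xi)\in W_t$, and (2.4) gives the second inequality.

By (C) and (2.6), there is $h$ with $\|h\|\le4\beta/\varepsilon=t/2$ such that

$$J(h)\le2\beta,\qquad J(h')\ge J(h)-\varepsilon\|h'-h\|\quad\text{for all }h'\in\mathcal B.\tag{2.7}$$

Write $\gamma=v+h$.

*Step 3: selection of $j+1$ vectors.* Let $\tau=\min\{t/2,\varepsilon/(2\kappa)\}$. Triangulate $K$ so finely that, whenever $\xi,\xi'$ lie in one simplex and $|e|\le\tau$,

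$$\max_l|s_l(\xi)-s_l(\xi')|\le\varepsilon,\qquad|\varphi(\xi,\gamma(\xi)+e)-\varphi(\xi',\gamma(\xi')+e)|\le\varepsilon\tau/4.\tag{2.8}$$

For each vertex $a$, choose $l(a)$ and $(x_a,w_a)$ attaining the minimum in (2.5) at $(a,\gamma(a))$. Put $y_a=2\kappa(\gamma(a)-w_a)$. Using the same minimizers at $\gamma(a)+e$, we obtain

$$\varphi(a,\gamma(a)+e)\le J(h)+y_a\cdot e+\kappa|e|^2.\tag{2.9}$$

Let $y:K\to\mathbb R^m$ be affine on each simplex, with $y(a)=y_a$. Suppose $|y(\xi)|>2\varepsilon$ for all $\xi$. Then $e=-\tau y/|y|$ is continuous, and $h+e\in\mathcal B$.

For each $\xi$, some vertex $a$ of a simplex containing $\xi$ satisfies $y_a\cdot e(\xi)\le-2\varepsilon\tau$, since the convex combination $y(\xi)$ does. By (2.8) and (2.9),

$$J(h+e)\le J(h)-2\varepsilon\tau+\tfrac12\varepsilon\tau+\tfrac14\varepsilon\tau<J(h)-\varepsilon\tau.$$

This contradicts (2.7). Hence some simplex $\sigma$, which has at most $j+1$ vertices, satisfies

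$$\operatorname{dist}(0,\operatorname{co}\{y_a\mid a\text{ a vertex of }\sigma\})\le2\varepsilon.$$

*Step 4: location of the points.* Let $a$ be a vertex of $\sigma$, and write $s=s_{l(a)}(a)$. The four terms in (2.5) add up to at most $2\beta\le\varepsilon^2$. By (2.2), $|P(x_a,w_a)|\le\varepsilon^2$, and each of the other three terms is at most $2\varepsilon^2$. Therefore

$$\operatorname{dist}(s,X_0)\le3\varepsilon,\qquad|x_a-s|\le2\varepsilon,\qquad|w_a-\gamma(a)|<\rho/2.$$

It follows that $\operatorname{dist}(x_a,X_0)\le5\varepsilon<1$ and, by (2.3), that $|w_a|<\rho$. So $(x_a,w_a)$ is interior to $Q$. Its minimizing property shows that $(z_a,y_a)$ is a proximal subgradient of $P$ there, where $z_a=2(s-x_a)$ has length at most $4\varepsilon$.

If two vertices of $\sigma$ have $l(a)=l(a')$, then $|x_a-x_{a'}|\le5\varepsilon$ by (2.8). Thus all the $x_a$ with a given label lie within $10\varepsilon$ of one point of $X_0$. There are at most $r$ labels. Repeating entries if necessary, we have the required data. ∎

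## 3. BASIC THEOREM ON PERTURBATIONS

For $x\in X(\bar u)$, define the multipliers and singular multipliers at $x$ by

$$M(x)=\{y\mid(0,y)\in\hat\partial P(x,\bar u)\},\qquad M^\infty(x)=\{y\mid(0,y)\in\hat\partial^\infty P(x,\bar u)\}.$$

Let $\lambda\circ M(x)$ mean $\lambda M(x)$ when $\lambda>0$, and $M^\infty(x)$ when $\lambda=0$.

**THEOREM 3.1.** Let $P$ be lower semicontinuous, let $p(\bar u)$ be finite, and let $G$ be a carrier of order $k\ge0$ at $\bar u$. Let $0\le j\le m$. Denote by $T$ the set of tuples $(x_0,\dots,x_j)$ of points of $G(\bar u,p(\bar u))$ having at most $\lceil(j+1)/(k+1)\rceil$ distinct entries. Assume that

$$(x_0,\dots,x_j)\in T,\quad y_i\in M^\infty(x_i),\quad\sum_{i=0}^jy_i=0\quad\Longrightarrow\quad y_0=\dots=y_j=0.\tag{3.1}$$

Then

$$\hat\partial_jp(\bar u)\subset\bigcup\Big\{\sum_{i=0}^j\lambda_i\circ M(x_i)\ \Big|\ (x_0,\dots,x_j)\in T,\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\},\tag{3.2}$$

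$$\hat\partial_j^\infty p(\bar u)\subset\bigcup\Big\{\sum_{i=0}^jM^\infty(x_i)\ \Big|\ (x_0,\dots,x_j)\in T\Big\}.\tag{3.3}$$

*Remark 3.1.* For $j=0$, condition (3.1) is automatic. By (1.5), the theorem then gives $\hat\partial p(\bar u)\subset\bigcup M(x)$ and $\hat\partial^\infty p(\bar u)\subset\bigcup M^\infty(x)$, which are the estimates of [17, theorem 3.1].

Carriers also cover the usual relaxations of (1.2). Suppose $x(u)\in X(u)$ is a bounded selection, defined for $(u,\alpha)\in\operatorname{epi}p$ near $(\bar u,p(\bar u))$. The closure of the set of points $(x(u),u,\alpha)$ is then a carrier of order $0$. If the selection is continuous at $\bar u$, only the solution $x(\bar u)$ occurs in the estimates.

*Proof of theorem 3.1.* Let $y^\nu$ be saddle subgradients of index $j$ at points $u^\nu\to\bar u$ with $p(u^\nu)\to p(\bar u)$. Suppose $t_\nu y^\nu\to y$, where either $t_\nu\equiv1$ or $0\le t_\nu\to0$.

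For large $\nu$, the set $G$ is also a carrier of order $k$ at $u^\nu$. Apply proposition 2.2 there with $\varepsilon=1/\nu$. We get proximal subgradients $(z_i^\nu,y_i^\nu)$ at points $(x_i^\nu,w_i^\nu)$, and weights $\lambda_i^\nu\ge0$, such that

$$z_i^\nu\to0,\qquad\sum_i\lambda_i^\nu=t_\nu,\qquad\sum_i\lambda_i^\nu y_i^\nu\to y.$$

Since $G$ is compact, we can pass to a subsequence on which the $r$ points $\bar x_l^\nu$ converge to points of $G(\bar u,p(\bar u))$. We can also arrange that $\lambda_i^\nu\to\lambda_i$ and $x_i^\nu\to x_i$. Then $(x_0,\dots,x_j)\in T$, and

$$w_i^\nu\to\bar u,\qquad P(x_i^\nu,w_i^\nu)\to p(\bar u)=P(x_i,\bar u).$$

Let $c_\nu=\max_i|\lambda_i^\nu y_i^\nu|$. Suppose $c_\nu\to\infty$ along a subsequence. Along a further subsequence, the vectors $(\lambda_i^\nu/c_\nu)(z_i^\nu,y_i^\nu)$ converge to vectors $(0,y_i)$ with $y_i\in M^\infty(x_i)$. These satisfy $\sum y_i=0$ and $\max|y_i|=1$, contrary to (3.1).

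So $c_\nu$ is bounded, and we may suppose that $\lambda_i^\nu y_i^\nu\to y_i$, with $\sum y_i=y$. If $\lambda_i>0$, then $y_i/\lambda_i\in M(x_i)$. If $\lambda_i=0$, then $y_i\in M^\infty(x_i)$. Since $\sum\lambda_i=\lim t_\nu$, this proves both (3.2) and (3.3). ∎

**COROLLARY 3.1.1.** Let $P$ be lower semicontinuous, let $p(\bar u)$ be finite, and assume (1.2). Suppose one of the following holds:

(a) $k=0$;

(b) the level sets $\{x\mid P(x,u)\le\alpha\}$ are acyclic below $k$ for all $(u,\alpha)\in\operatorname{epi}p$ near $(\bar u,p(\bar u))$;

(c) $p$ is continuous near $\bar u$, and $X(u)$ is acyclic below $k$ for all $u$ near $\bar u$.

Then there is a carrier of order $k$ with $G(\bar u,p(\bar u))=X(\bar u)$. Hence (3.1) implies (3.2) and (3.3), with $T$ formed from $X(\bar u)$.

*Proof.* In cases (a) and (b), take

$$G=\{(x,u,\alpha)\in\operatorname{epi}P\mid|u-\bar u|\le\eta,\ p(\bar u)-1\le\alpha\le\bar\alpha\}.$$

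This set is compact. Its sections over $\operatorname{epi}p$ near $(\bar u,p(\bar u))$ are the level sets. They are nonempty, because (1.2) ensures attainment when $|u-\bar u|\le\eta$ and $p(u)<\bar\alpha$.

In case (c), decrease $\eta$ so that $p$ is continuous on $\bar u+\eta B$, and add the condition $P(x,u)\le p(u)$. The resulting set is compact, and its relevant sections are the sets $X(u)$. ∎

**COROLLARY 3.1.2.** In corollary 3.1.1, suppose that $k\ge j$ and that each cone $M^\infty(x)$, $x\in X(\bar u)$, is pointed. Then

$$\hat\partial_jp(\bar u)\subset\bigcup_{x\in X(\bar u)}\operatorname{co}[M(x)+M^\infty(x)]\subset\bigcup_{x\in X(\bar u)}\{y\mid(0,y)\in\partial P(x,\bar u)\}.\tag{3.4}$$

When $k\ge m$, these sets contain both $\hat\partial p(\bar u)$ and $-\hat\partial(-p)(\bar u)$.

*Proof.* Here $r=1$, so pointedness gives (3.1). Each sum in (3.2) lies in $\operatorname{co}M(x)+\operatorname{co}M^\infty(x)$ for a single $x$. The second inclusion follows from the formula for $\partial P$ in Section 1. The last assertion follows from (1.5). ∎

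*Remark 3.2.* Condition (b) holds for every $k$ when the level sets are convex or star-shaped. In particular it covers functions $P$ that are quasiconvex in $x$.

Acyclic solution sets also occur when $P(\cdot,u)$ is $C^2$, has bounded level sets, and has no critical points except its minimizers. The gradient flow then retracts $\mathbb R^n$ onto each level set above the minimum. Thus $X(u)$ is a decreasing intersection of contractible compact sets.

## 4. EXACT FORMULA IN THE LIPSCHITZIAN CASE

When singular multipliers vanish, only the solution sets need to be examined. Put

$$M_r=\Big\{\sum_{l=1}^r\lambda_ly_l\ \Big|\ x_l\in X(\bar u),\ y_l\in\operatorname{co}M(x_l),\ \lambda_l\ge0,\ \sum\lambda_l=1\Big\}.$$

By Carathéodory's theorem, the convex hull in the estimate of [17] is $M_{m+1}$.

**THEOREM 4.1.** Let $P$ be lower semicontinuous, let $p(\bar u)$ be finite, and assume (1.2). Suppose that $M^\infty(x)=\{0\}$ for every $x\in X(\bar u)$, and that $X(u)$ is acyclic below $k$ for all $u$ near $\bar u$. Put $r=\lceil(m+1)/(k+1)\rceil$. Then $p$ is Lipschitz near $\bar u$, and

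$$\hat\partial p(\bar u)\cup-\hat\partial(-p)(\bar u)\subset\hat\partial_mp(\bar u)\subset M_r.\tag{4.1}$$

If in addition each $M(x)$ consists of a single vector $y(x)$, then

$$\partial p(\bar u)=M_r.\tag{4.2}$$

In that case, for $k\ge m$, one has $\partial p(\bar u)=\{y(x)\mid x\in X(\bar u)\}$.

*Proof.* The case $j=k=0$ of corollary 3.1.1 gives $\hat\partial^\infty p(\bar u)=\{0\}$. So $p$ is Lipschitz near $\bar u$, and $\partial p(\bar u)\subset\operatorname{co}\bigcup M(x)$. Case (c) of that corollary now applies with $j=m$. Collecting the terms of (3.2) that belong to the same solution gives (4.1).

Suppose the multipliers are unique, and fix $x\in X(\bar u)$. The function $P(x',u)+|x'-x|^2$ satisfies (1.2). Its only minimizer at $\bar u$ is $x$, where it has the same multipliers and singular multipliers as $P$. By the case $j=k=0$, its marginal function $p_x$ is Lipschitz near $\bar u$, with $\partial p_x(\bar u)=\{y(x)\}$.

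A Lipschitz function whose Clarke set at a point is a singleton is differentiable there, with that gradient [6, proposition 2.2.4]. Since $p\le p_x$ with equality at $\bar u$, the vector $y(x)$ is an upper subgradient of $p$ at $\bar u$.

The upper subgradients at $\bar u$ form a convex set. This set lies in $\hat\partial_mp(\bar u)$ and in $-\partial(-p)(\bar u)=\partial p(\bar u)$. Hence, with $Y=\{y(x)\mid x\in X(\bar u)\}$,

$$\partial p(\bar u)=\operatorname{co}Y\subset\hat\partial_mp(\bar u)\subset M_r\subset\operatorname{co}Y.\qquad∎$$

## 5. LAGRANGE MULTIPLIER RULES

We first consider a game whose payoff is an optimal value.

**THEOREM 5.1.** Write $u=(u',u'')\in\mathbb R^j\times\mathbb R^{m-j}$. Suppose $\bar u$ is a local saddle point of $p$, so that

$$p(u',\bar u'')\le p(\bar u)\le p(\bar u',u'')\quad\text{for }u\text{ near }\bar u.$$

Assume the hypotheses of corollary 3.1.1 with $k=j$, and assume each $M^\infty(x)$ is pointed. Then some $\bar x\in X(\bar u)$ satisfies $(0,0)\in\partial P(\bar x,\bar u)$.

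*Proof.* The vector $0$ is a saddle subgradient of index $j$ at $\bar u$. Apply (3.4). ∎

For $j=m$ this is a rule for $\max_u\min_xP$. For $j=1$ the topological hypothesis is just connectedness, whatever the value of $m$.

We turn to explicit constraints. Let $f_0,\dots,f_q$ be $C^1$ on $\mathbb R^n\times\mathbb R^m$. Let $P=f_0$ on the set where

$$f_i(x,u)\le0\quad(1\le i\le s),\qquad f_i(x,u)=0\quad(s<i\le q),$$

and let $P=+\infty$ elsewhere. Put $L(x,u,\mu)=f_0(x,u)+\sum_{i\ge1}\mu_if_i(x,u)$.

Call $\mu$ *admissible at $x$* if $\mu_i\ge0$ and $\mu_if_i(x,\bar u)=0$ for $i\le s$. Let $\Lambda(x)$ be the set of admissible $\mu$ with $\nabla_xL(x,\bar u,\mu)=0$. The Mangasarian–Fromovitz condition at $x$ says that no nonzero admissible $\mu$ has $\sum\mu_i\nabla_xf_i(x,\bar u)=0$.

**THEOREM 5.2.** For this problem, let $p(\bar u)$ be finite. Assume (1.2) and the Mangasarian–Fromovitz condition at every $x\in X(\bar u)$. Suppose $X(u)$ is acyclic below $k$ for all $u$ near $\bar u$, and put $r=\lceil(m+1)/(k+1)\rceil$. Then $p$ is Lipschitz near $\bar u$, and every element of $\hat\partial_mp(\bar u)$ has the form

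$$\sum_{l=1}^r\lambda_l\nabla_uL(x_l,\bar u,\mu^l),\qquad x_l\in X(\bar u),\quad\mu^l\in\Lambda(x_l),\quad\lambda_l\ge0,\quad\sum\lambda_l=1.\tag{5.1}$$

If every $\Lambda(x)$, $x\in X(\bar u)$, is a singleton, the vectors (5.1) make up exactly $\partial p(\bar u)$.

*Proof.* The constraint qualification and the standard formulas [19, 6.14 and 8.8] give

$$\hat\partial P(x,\bar u)=\{\nabla_{x,u}L(x,\bar u,\mu)\},\qquad\hat\partial^\infty P(x,\bar u)=\Big\{\sum\mu_i\nabla f_i(x,\bar u)\Big\},$$

where $\mu$ ranges over the admissible vectors. Hence $M^\infty(x)=\{0\}$, and $M(x)$ is the convex set $\{\nabla_uL(x,\bar u,\mu)\mid\mu\in\Lambda(x)\}$. Apply theorem 4.1. ∎

Now consider the bilevel problem of minimizing a $C^1$ function $\Phi(x,u)$ subject to $x\in X(u)$. We use the exact penalty form of partial calmness, as in [23, 7].

**COROLLARY 5.2.1.** Assume the hypotheses of theorem 5.2 with $k\ge m$. Let $\bar x\in X(\bar u)$, and suppose $(\bar x,\bar u)$ locally minimizes $\Phi+\rho(P-p)$ for some $\rho>0$. Then there are a vector $\mu$ admissible at $\bar x$, a single solution $\tilde x\in X(\bar u)$, and $\tilde\mu\in\Lambda(\tilde x)$ such that

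$$\nabla_x\Phi(\bar x,\bar u)+\rho\nabla_xL(\bar x,\bar u,\mu)=0,$$
$$\nabla_u\Phi(\bar x,\bar u)+\rho\big[\nabla_uL(\bar x,\bar u,\mu)-\nabla_uL(\tilde x,\bar u,\tilde\mu)\big]=0.$$

*Proof.* The rule $\hat\partial(f+g)\subset\hat\partial f+\hat\partial g$ holds for $f$ lower semicontinuous and $g$ locally Lipschitz [19, 10.10]. It yields

$$0\in\nabla\Phi(\bar x,\bar u)+\rho\,\hat\partial P(\bar x,\bar u)+\rho\big(\{0\}\times\hat\partial(-p)(\bar u)\big).$$

Now use (1.5), and (5.1) with $r=1$. ∎

## 6. SHARPNESS OF THE ESTIMATES

**THEOREM 6.1.** Let $0\le j\le m$ and $k\ge0$. Neither the number $\lceil(j+1)/(k+1)\rceil$ of solutions nor the number $j+1$ of multipliers in (3.2) can be lowered. This remains true under (1.2), with all singular multipliers zero and $p$ concave and piecewise linear.

*Proof.* Let $V\subset\mathbb R^m$ be a $j$-dimensional subspace. Let $\Delta\subset V$ be a $j$-simplex with vertices $a_0,\dots,a_j$ and barycenter $0$, and let $D$ be its $k$-skeleton. Take $n=m$, $\bar u=0$ and

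$$P(x,u)=x\cdot u+\delta_D(x).\tag{6.1}$$

Then $p(u)=\min_ia_i\cdot u$ is nonpositive on $V$ and zero on $V^\perp$. So $0\in\hat\partial_jp(0)$. Each $X(u)$ is the $k$-skeleton of a face of $\Delta$, and is therefore acyclic below $k$. Also $X(0)=D$, $M(x)=\{x\}$ and $M^\infty(x)=\{0\}$.

A point of $D$ has at most $k+1$ nonzero barycentric coordinates, whereas $0$ has $j+1$. Thus at least $(j+1)/(k+1)$ solutions are needed to represent $0$.

For the number of multipliers, take $P(x,u)=|x|^2+\min_ia_i\cdot u$. The function $p$ is the same, $X(u)=\{0\}$, and $M(0)=\{a_0,\dots,a_j\}$. All $j+1$ of these vectors are needed to represent $0$. ∎

With $j=m$, example (6.1) also shows that $r$ is sharp in (4.2).

*Remark 6.1.* Acyclicity of $X(\bar u)$ alone is not enough. In (6.1) take $j=m$, and let $D$ be the union of the edges of $\Delta$ at $a_0$. Then $X(0)$ is contractible, but representing $0$ requires $m$ solutions.

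*Remark 6.2.* Condition (3.1) cannot be omitted. Take $m=j=1$ and $P(x,u)=|x|^2-\sqrt{|u|}$. Then $X(u)=\{0\}$, and $0$ is an upper subgradient of $p$ at $0$. But $M(0)=\emptyset$ and $M^\infty(0)=\mathbb R$, so the right side of (3.2) is empty.

*Remark 6.3.* Without uniqueness of multipliers, (4.1) does not extend to all of $\partial p(\bar u)$, even when $P$ is convex in $x$. Let $u$ range over the $n\times n$ matrices, $n\ge2$, let $\Sigma$ be the unit simplex in $\mathbb R^n$, and put

$$P(x,u)=\delta_\Sigma(x)+\max_l\sum_ix_iu_{il}.$$

At $\bar u=0$ we have $X(0)=\Sigma$, $M^\infty(x)=\{0\}$ and $M(x)=\{x\lambda^{\mathsf T}\mid\lambda\in\Sigma\}$. Theorem 4.1 confines $\hat\partial_mp(0)$ to these matrices of rank one.

On the other hand, $p(u)=u_{il}$ on the open cone where $u_{il}$ is strictly largest in its row and strictly smallest in its column. So $\partial p(0)$ contains every matrix unit, and hence the matrix $I/n$. Since this matrix has rank $n$, representing it requires $n$ solutions.

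The example also shows how much the convex hull can lose. The set $M_1$ in (4.1) has dimension $2n-2$, while its convex hull has dimension $n^2-1$.
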